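# Diagnosing Spectral Alignment in Instrumental Variable Regression: Minimax Rates for Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for instrumental variable regression need the structural function to be aligned with the strong singular directions of the conditional expectation operator. Meunier et al. (2025) proposed to check this from data, using learned singular functions. We determine how far such a diagnosis can be improved. Let the treatment and the instrument have dimensions $D_X$ and $D_Z$, uniform marginals and an $s$-Hölder joint density, and let the operator have at most $d$ nontrivial singular values. We prove that the minimax error for estimating the alignment is of exact order
$$
n^{-s/(2s+\Delta_d)},\qquad \Delta_d=\frac{D_X+D_Z}{2}-\min\Big\{\frac{D_X}{4d},\frac{D_Z}{4d-2}\Big\}.
$$
Without a rank restriction, the formula holds with $d=\infty$ up to a factor $n^{o(1)}$. For finite $d$ and $D_Z\ge D_X$, the feature-based diagnostic is slower by a power of $n$, however its features are trained. For every finite $d$, there is a polynomially wide range of instrument strengths in which alignment can be certified although the structural function cannot be estimated.

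## 1 Introduction

This paper concerns the nonparametric instrumental variable (NPIV) model
$$
Y=h_0(X)+U,\qquad \mathbb E[U\mid Z]=0, \tag{1}
$$
with outcome $Y$, treatment $X$, instrument $Z$ and hidden confounder $U$. Think of an analyst who has a pilot sample and must decide whether to collect more. The pilot may be too small to estimate $h_0$. The analyst still wants to know how much of $h_0$ the instrument can see, and how strongly.

The answer is encoded in the operator $\mathcal Th=\mathbb E[h(X)\mid Z]$, which satisfies $\mathcal Th_0=r_0\doteq\mathbb E[Y\mid Z]$. Meunier, Moulin, Wornbard, Kostic and Gretton [1] classify NPIV problems as good, bad or ugly according to the singular values $\sigma_i$ of $\mathcal T$ and the coefficients of $h_0$ on the right singular functions $v_i$. They also give a diagnostic. It learns the left singular functions $u_i$ and substitutes them into the identity
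$$
\langle h_0,v_i\rangle=\sigma_i^{-1}\,\mathbb E[Yu_i(Z)]. \tag{2}
$$
Its guarantee is stated in terms of the error of the learned operator, so it applies once feature learning has succeeded. This raises a question: ***is it as hard to diagnose a problem as to learn its features?***

We show that diagnosis is easier, by an amount that depends on the rank. Take $D_X=D_Z=D$ and operators with at most $d$ nontrivial singular values, all of order $\sigma$. In the minimax sense there are three ranges.

1. If $\sigma\ll n^{-s/(2s+D-D/(4d))}$, no method can certify alignment.
2. If $n^{-s/(2s+D-D/(4d))}\ll\sigma\ll n^{-s/(2s+D)}$, alignment can be certified. Yet $h_0$ cannot be estimated, and the pairs $(X,Z)$ alone cannot be told apart from independent pairs.
3. Only when $\sigma\gtrsim n^{-s/(2s+D)}$ can feature learning succeed.

**Overview of contributions.**

- We prove a lower bound for every diagnostic, at every rank, smoothness and pair of dimensions (Theorem 1).
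- We match it up to constants for finite rank, and in the exponent for unrestricted rank (Theorem 2). This also gives the weakest instrument at which alignment can be certified (Corollary 1).
- We show that the diagnostic based on (2) cannot beat $n^{-s/(2s+D_Z)}$, and we prove the impossibility statements in the second range (Theorem 3).

**Related work.** Spectral features for NPIV were developed in [2, 3], and our finite-rank model is the density factorization assumed in [2]. The sequel [4] to [1] appends $r_0$ to the operator as an extra column in order to learn outcome-aware features. The minimax theory of [5, 6], and its recent extension to weak instruments [7], concerns $h_0$ itself. We know of no earlier minimax result for alignment.

The closest work is by Kong and Valiant [8]. They estimate the unexplained variance of a linear regression with fewer samples than dimensions, using U-statistics along chains of observations, and give lower bounds at fixed accuracy. Such chains also appear in [9], and moment methods for whole spectra and their limits are studied in [10, 11]. We borrow the chains. Our target is an entire measure attached to an ill-posed problem, and its atoms may lie at many scales.

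Fitting an atomic measure to noisy moments, and analysing the fit by interpolating a step function, follows Wu and Yang [12]. Exponents that depend on the number of atoms are familiar from finite mixtures [12, 13]. Here we need an interpolant that stays small near all the singular values at once (Lemma 3). The lower bound combines information percolation [14, 15] with the classical link between bidiagonal matrices and moments [16].

**Structure of the paper.** Section 2 defines the model and the loss. Section 3 gives the minimax rate, and Section 4 compares it with feature learning. The Appendix contains the proofs.

## 2 Preliminaries

### 2.1 Background

**Spaces and data.** We observe $n$ independent copies of $(X,Z,Y)$, with $X\in[0,1]^{D_X}$ and $Z\in[0,1]^{D_Z}$. Set $\bar D\doteq(D_X+D_Z)/2$. All observations are labeled, so the lower bounds also cover a sample of total size $n$ that is partly unlabeled.

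**Divided differences.** We write $g[\lambda_0,\dots,\lambda_j]$ for a divided difference, with repeated nodes allowed. We use three standard facts.

- For $g(x)=x^m$, it is the sum of all monomials of degree $m-j$ in $\lambda_0,\dots,\lambda_j$.
- For smooth $g$, its absolute value is at most $\max|g^{(j)}|/j!$ over the convex hull of the nodes.
- For a polynomial, it equals $\frac1{2\pi i}\oint g(z)\prod_l(z-\lambda_l)^{-1}dz$ over a contour enclosing the nodes.

### 2.2 The alignment curve

Fix $s,B>0$ and $d\in\{1,2,\dots\}\cup\{\infty\}$.

**Assumption 1.** $X$ and $Z$ are each uniform, and their joint density $p$ satisfies $\|p-1\|_{C^s}\le B$ in the Hölder norm of order $s$.

**Assumption 2.** $|Y|\le1$, and (1) holds for some $h_0$ with $\|h_0\|_{L_2}\le1$.

The constants always form a singular pair of $\mathcal T$, with coefficient $\mathbb E[Y]$. We remove this pair and write
$$
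T\doteq\mathcal T-\mathbb 1\otimes\mathbb 1=\sum_{i\ge1}\sigma_i\,u_i\otimes v_i .
$$

**Assumption 3.** $T$ has rank at most $d$.

Let $\mathcal P_d$ be the set of laws that satisfy these assumptions. Constants $c,C>0$ depend only on $(s,B,D_X,D_Z,d)$, and all statements are for $n\ge C$.

**Definition 1 (Alignment curve).** For $t\in[0,1]$, let
$$
A(t)=A_{T,h_0}(t)\doteq\sum_{i:\,\sigma_i>t}\langle h_0,v_i\rangle^2 .
$$

For $\sigma_{k+1}\le t<\sigma_k$, this is the squared norm of the projection of $h_0$ on the top $k$ singular functions. It is the quantity estimated in [1], indexed by instrument strength. By (2), it is identified even if $\mathcal T$ is not injective.

We measure error in $L_1[0,1]$. This is a transport loss: moving energy $e$ from the singular value $\sigma$ to $\sigma'$ costs $e|\sigma-\sigma'|$. The minimax risk is
$$
\mathcal R_n(d)\doteq\inf_{\hat A}\sup_{\mathcal P_d}\mathbb E\|\hat A-A\|_1 .
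$$

## 3 The minimax rate of diagnosis

For finite $d$, define
$$
\theta_d\doteq\min\Big\{\frac{D_X}{4d},\frac{D_Z}{4d-2}\Big\},\qquad \Delta_d\doteq\bar D-\theta_d,\qquad \varepsilon_n\doteq n^{-s/(2s+\Delta_d)} .
$$

### 3.1 A lower bound for every diagnostic

**Theorem 1.** For every finite $d$, $\mathcal R_n(d)\ge c\,\varepsilon_n$.

The proof arranges $d$ hidden instrument features and $d$ hidden treatment features in a chain. The outcome touches one end. The strength of the link at the other end decides whether $\|h_0\|^2$ is $1/4$ or $1$. To read that link, a diagnostic needs a chain of at least $4d$ observations that travels there and back.

### 3.2 An estimator that learns no features

**Sieve.** For an integer $J$, cut each domain into cubes of side $1/J$ and set $b\doteq J^{-s}$. Let $\varphi$ and $\psi$ be orthonormal bases of the mean-zero functions of $x$ and of $z$ that are polynomials of degree less than $s$ on each cube. Put
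$$
T_J\doteq\mathbb E[\psi(Z)\varphi(X)^\top],\qquad r\doteq\mathbb E[Y\psi(Z)],\qquad H\doteq\begin{pmatrix}0&T_J^\top\\T_J&0\end{pmatrix}.
$$
We identify $T_J$ with the compression of $T$ to the two sieves, and place $r$ in the second block. Taylor's theorem on each cube gives
$$
\|T-T_J\|_{\rm op}\le Cb,\qquad\text{hence}\qquad\|r-T_Jh_0\|\le Cb. \tag{3}
$$

**Moments.** Let $d$ be finite, and let $\mathcal G$ be the space of even polynomials of degree at most $m_d\doteq4d\cdot16^d$. Let $\tau_1,\dots,\tau_d$ be the top singular values of $T_J$, including zeros. The vector $r$ and the range of $T_J$ both lie in the projected range of $T$, which has dimension at most $d$. Hence there are weights $w_i\in[0,1]$ such that
$$
\nu(g)\doteq r^\top g(H)r=\sum_{i=1}^dw_i\,g(\tau_i),\qquad g\in\mathcal G .
$$
Let $\mathsf H_i$ and $\mathsf r_i$ be the unbiased versions of $H$ and $r$ built from observation $i$ alone. Define $\hat\nu(x^m)$ as the average of
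$$
\mathsf r_{i_0}^\top\mathsf H_{i_1}\cdots\mathsf H_{i_m}\mathsf r_{i_{m+1}}
$$
over distinct indices, and extend $\hat\nu$ linearly to $\mathcal G$.

**Fit.** Take $J=\lceil n^{1/(2s+\Delta_d)}\rceil$, so that $b\asymp\varepsilon_n$, and set
$$
\eta\doteq\frac{J^{\bar D/2}}{\sqrt n},\qquad\delta\doteq J^{-\min(D_X,D_Z)/2},\qquad\zeta\doteq\max\Big\{b,\frac{J^{D_Z/4}}{\sqrt{n\delta}}\Big\}.
$$
For $\lambda=(\lambda_0,\dots,\lambda_j)$ and a finite set $\mathcal S\ni0$, define
$$
\kappa_\lambda\doteq\begin{cases}\zeta(|\lambda_0|+\zeta),&j=0,\\ \eta^j(|\lambda_0|+\zeta)(|\lambda_j|+\zeta),&j\ge1,\end{cases}
\qquad
\|g\|_{\mathcal S}\doteq\max_{j\le m_d}\ \max_{\lambda\in\mathcal S^{j+1}}\kappa_\lambda\,|g[\lambda]| .
$$
This is a norm on $\mathcal G$, and it increases with $\mathcal S$. Let $(\hat\tau,\hat w)$ minimize, over $(\tau',w')\in[0,1]^{2d}$, the continuous function
$$
\sup_{g\in\mathcal G\setminus\{0\}}\frac{|\hat\nu(g)-\sum_iw_i'\,g(\tau_i')|}{\|g\|_{\{0,\pm\tau_1',\dots,\pm\tau_d'\}}}. \tag{4}
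$$
The estimator is
$$
\hat A(t)\doteq\min\Big\{1,\sum_{i:\,\hat\tau_i>t}\hat w_i/\hat\tau_i^2\Big\}.
$$

### 3.3 Convergence rates

**Theorem 2.**

i) For finite $d$, $\sup_{\mathcal P_d}\mathbb E\|\hat A-A\|_1\le C\varepsilon_n$. Hence $\mathcal R_n(d)\asymp n^{-s/(2s+\Delta_d)}$.

ii) For unrestricted rank,
$$
n^{-s/(2s+\bar D)-o(1)}\le\mathcal R_n(\infty)\le Cn^{-s/(2s+\bar D)}\log^3n .
$$
The lower bound persists under any decay condition $\sigma_i\le\bar\sigma_i$ with a fixed positive sequence $(\bar\sigma_i)$.

The same rate governs a question that involves no choice of loss.

**Corollary 1 (Certifying alignment).** Let $d$ be finite and $t\in(0,1)$. Over $\mathcal P_d$, consider testing
$$
A(0)\le1/4\qquad\text{against}\qquad A(t)=1 .
$$
Some test has worst-case error probabilities summing to at most $C\varepsilon_n/t$. If $t\le c\,\varepsilon_n$, this sum is at least $0.9$ for every test.

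**Scope.** The upper bounds use the known marginals and the values of $s$ and $d$. Part i) needs the rank bound to hold exactly, and its constant grows quickly with $d$. We use the estimator to establish sharpness and make no claim that it is practical.

## 4 Diagnosis with learned spectral features

Consider any learner that uses the $n$ observations to produce numbers $\hat\sigma_1,\dots,\hat\sigma_k>0$ and orthonormal functions $\hat u_1,\dots,\hat u_k\in L_2(Z)$. The diagnostic of [1] yields the curve
$$
\hat A_{\rm feat}(t)\doteq\sum_{i:\,\hat\sigma_i>t}\hat\mu_i^2/\hat\sigma_i^2 .
$$
Here $\hat\mu_i$ is either the exact moment $\mathbb E[Y\hat u_i(Z)]$, as in the analysis of [1], or its average over a fresh sample of size $n$.

**Theorem 3.**

i) For every learner with $k\le c\,n^{D_Z/(2s+D_Z)}$,
$$
\sup_{\mathcal P_1}\mathbb E\|\hat A_{\rm feat}-A\|_1\ge c\,n^{-s/(2s+D_Z)} .
$$

ii) Let $0<\sigma\le c\,n^{-s/(2s+\bar D)}$. For every estimator $\hat h$, there is a law in $\mathcal P_1$ with $\sigma_1=\sigma$ and $h_0=v_1$ under which $\mathbb E\|\hat h-h_0\|^2\ge0.9$.

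iii) For the same $\sigma$, every test of $\sigma_1=0$ against $\sigma_1=\sigma$ over $\mathcal P_1$ has worst-case error probabilities summing to at least $0.9$.

Part iii) is included for comparison. It has the usual exponent of independence testing [17], and its rank-one form is akin to non-detection in block models [18].

The results compare as follows. Each rate has the form $n^{-s/(2s+\Delta)}$.

| Task | Effective dimension $\Delta$ |
|---|---|
| Alignment curve, rank $d$ | exactly $\bar D-\theta_d$ |
| Alignment curve, unrestricted rank | $\bar D$, up to $n^{o(1)}$ |
| Singular values | at least $\bar D$ |
| Alignment curve from learned features | at least $D_Z$ |

For a scalar treatment, a scalar instrument and $d=1$, the optimal rate is $n^{-4s/(8s+3)}$. The feature-based diagnostic achieves at best $n^{-4s/(8s+4)}$.

## Appendix A: Proofs

### A.1 Proofs of Section 3.1

**The hard family.** Let $J$ be a multiple of $d$. Cut the two domains into $K=J^{D_X}$ and $L=J^{D_Z}$ equal cubes, called *sites*. Divide the sites on each side into $d$ layers of equal size, $\mathsf X_1,\dots,\mathsf X_d$ and $\mathsf Z_1,\dots,\mathsf Z_d$.

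On each side, fix a nonzero smooth bump that is compactly supported in the open unit cube, bounded by $1$, and odd under reflection of the first coordinate about $1/2$. Let $\phi_\ell$ be its copy on site $\ell$, with the same height. Give the sites independent fair signs $\xi_\ell$, called *spins*, and put
$$
f_j^X=\sum_{\ell\in\mathsf X_j}\xi_\ell\phi_\ell,\qquad f_j^Z=\sum_{\ell\in\mathsf Z_j}\xi_\ell\phi_\ell .
$$
These functions have mean zero, and on each side their supports are disjoint. Their $L_2$ norms $\alpha_X,\alpha_Z\in(0,1]$ do not depend on $j$ or $J$.

Let $\Gamma$ be the $d\times d$ matrix with diagonal $(1,\dots,1,\beta)$, subdiagonal entries $-1$, and zeros elsewhere. Here $\beta$ is uniform on $\{1,(3d+1)^{-1/2}\}$. For $0<a\le c_0J^{-s}$, define
$$
p(x,z)=1+a\sum_{j,k}\Gamma_{jk}f_j^Z(z)f_k^X(x),\qquad
h_0=\frac{f_1^X+\dots+f_{d-1}^X+\beta^{-1}f_d^X}{2\sqrt d\,\alpha_X}.
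$$
Since $\Gamma(1,\dots,1,\beta^{-1})^\top=(1,0,\dots,0)^\top$, both values of $\beta$ give
$$
r_0=\mathcal Th_0=\frac{a\,\alpha_X}{2\sqrt d}\,f_1^Z .
$$
Let $Y\in\{\pm1\}$, and give $(X,Z,Y)$ the density $p(x,z)+y\,r_0(z)$ with respect to the uniform law. Then $(X,Z)$ has density $p$ and $\mathbb E[Y\mid Z]=r_0$. Also $|p-1|\le a$ and $\|p-1\|_{C^s}\le CaJ^s$. For small $c_0\le1/2$, the law therefore belongs to $\mathcal P_d$.

The nonzero singular values of $T$ are those of $a\alpha_X\alpha_Z\Gamma$, so they exceed some $t_0\asymp a$. The function $h_0$ lies in the span of the right singular functions. Thus, for $0\le t\le t_0$,
$$
A(t)=\|h_0\|^2=\frac{d-1+\beta^{-2}}{4d}=\begin{cases}1/4,&\beta=1,\\1,&\beta=(3d+1)^{-1/2}.\end{cases} \tag{5}
$$

**Lemma 1.** Let $\rho\doteq(2na^2)^2/(KL)\le1/2$.

i) The two laws of the data given $\beta$, averaged over the spins, satisfy
$$
\mathrm{TV}^2\le4\rho+4\min\{K\rho^{2d},L\rho^{2d-1}\}.
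$$

ii) For fixed $\beta$ and any treatment site $\ell$, $\ \mathbb E\big(\mathbb E[\xi_\ell\mid\text{data}]\big)^2\le4\rho$.

iii) If $r_0$ is replaced by $0$, then $\mathrm{TV}^2\le4\rho$ for any two values of $\beta\in[0,1]$.

*Proof.* **Step 1: each observation is a noisy edge.** The density $p+yr_0$ is the average of the densities $1+2(p-1)$ and $1+2yr_0$. Reveal which component generated each observation, which can only add information.

Write $X$ as a point $\bar X$ in the left half of its site $\ell$, together with a sign $e$ that records whether it was reflected. Write $Z$ in the same way as $(\bar Z,e')$, in site $\ell'$. The components and the points $(\bar X,\bar Z)$ are uniform and independent of $(\beta,\xi)$. We condition on them.

Add a root vertex with spin $+1$.

- An observation from the first component is an edge $\{\ell,\ell'\}$ with sign $O=ee'$. If $\ell'\in\mathsf Z_j$ and $\ell\in\mathsf X_k$, then $O$ has mean $2a\,\xi_\ell\xi_{\ell'}\Gamma_{jk}\phi_\ell(\bar X)\phi_{\ell'}(\bar Z)$.
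- An observation from the second component is an edge from the root to $\ell'$, with sign $O=Ye'$ of mean $2r_0(\bar Z)$.

In both cases the rest of the observation consists of independent fair signs. An edge is also pure noise unless it joins neighbours in the chain
$$
\text{root}-\mathsf Z_1-\mathsf X_1-\mathsf Z_2-\cdots-\mathsf Z_d-\mathsf X_d ,
$$
and we discard all other edges.

On each remaining edge we can write $O=S\epsilon'$, where $S$ is the product of the two end spins and a sign $\epsilon$. The signs $\epsilon'$ are independent of everything else and have mean $2a$. Given $\beta$, the signs $\epsilon$ are independent of each other and of the spins. Their laws depend on $\beta$ only on *last edges*, meaning those between $\mathsf Z_d$ and $\mathsf X_d$.

**Step 2: percolation.** This step is the argument of [14]. Let $\Theta$ be a fair sign determined by $(\beta,\xi)$. The strong data processing inequality for the binary symmetric channel [19] states that $I(\Theta;O\mid V)\le4a^2I(\Theta;S\mid V)$ whenever $\epsilon'$ is independent of $(\Theta,S,V)$. Equivalently,
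$$
I(\Theta;V,O)\le(1-4a^2)\,I(\Theta;V)+4a^2\,I(\Theta;V,S).
$$
Apply this to one edge at a time. It follows that $I(\Theta;\text{data})$ is at most the information in the following experiment: each edge is *open* independently with probability $4a^2$, and $S$ is revealed on the open edges.

Suppose that, outside an event $\mathcal B$ determined by the open multigraph, the revealed signs are conditionally independent of $\Theta$. Then Pinsker's inequality gives
$$
\mathbb E\big(\mathbb E[\Theta\mid\text{data}]\big)^2\le2I(\Theta;\text{data})\le2\,\mathbb P(\mathcal B). \tag{6}
$$
The left side is at least the squared total variation distance between the two laws of the data given $\Theta$.

**Step 3: counting.** An observation is an open edge between two given sites with probability at most $2a^2/(KL)$. It is an open edge between the root and a given site with probability at most $2a^2/L$. Distinct edges come from distinct observations.

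For i), let $\mathcal B$ be the event that an open cycle contains a last edge. Two parallel edges count as a cycle. Outside $\mathcal B$, every open last edge is a bridge. Flipping the spins on a side of that bridge not containing the root changes $S$ on that edge only. Hence the law of the revealed signs does not depend on $\beta$.

The expected number of open cycles with $2j$ edges that avoid the root is at most
$$
K^jL^j\Big(\frac{2na^2}{KL}\Big)^{2j}=\rho^j .
$$
A cycle through the root has $j$ instrument sites and $j-1$ treatment sites for some $j$. If it visits $\mathsf X_d$, then $j\ge2d$. The expected number of such cycles is at most
$$
L^jK^{j-1}\Big(\frac{2na^2}{L}\Big)^2\Big(\frac{2na^2}{KL}\Big)^{2j-2}=K\rho^j .
$$
Deleting the root from such a cycle leaves an open path. The expected number of these paths is at most
$$
L^jK^{j-1}\Big(\frac{2na^2}{KL}\Big)^{2j-2}=L\rho^{j-1}.
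$$
Summing over $j$ gives $\mathbb P(\mathcal B)\le2\rho+2\min\{K\rho^{2d},L\rho^{2d-1}\}$, and (6) proves i). In iii) the root edges are discarded, so only the first term remains.

For ii), let $\mathcal B$ be the event that an open path joins $\ell$ to the root. Outside $\mathcal B$, flipping the component of $\ell$ preserves all revealed signs. The expected number of such paths with $2j$ edges is at most
$$
K^{j-1}L^j\Big(\frac{2na^2}{KL}\Big)^{2j-1}\frac{2na^2}{L}=\rho^j .
$$
Thus $\mathbb P(\mathcal B)\le2\rho$. ∎

*Proof of Theorem 1.* Let $J$ be the least multiple of $d$ with $J^{2s+\Delta_d}\ge n$, and let $a=c_0J^{-s}$. Then $\rho\le4c_0^4J^{-2\theta_d}$.

If $\theta_d=D_X/(4d)$, then $K\rho^{2d}\le(4c_0^4)^{2d}$. Otherwise $\theta_d=D_Z/(4d-2)$, and $L\rho^{2d-1}\le(4c_0^4)^{2d-1}$. For small $c_0$, Lemma 1-i) gives $\mathrm{TV}\le0.1$. By (5) and Le Cam's two-point bound, the risk is at least $c\,t_0\asymp\varepsilon_n$. ∎

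### A.2 Proofs of Section 3.3: finite rank

We use the parameters of Section 3.2. They satisfy
$$
b\le\zeta\le\eta,\qquad\delta\,(\eta/b)^{4d-2}(\zeta/b)^2\le C. \tag{7}
$$
Indeed, $J^{\theta_d/2}\le\eta/b\le CJ^{\theta_d/2}$, and the first claim follows from the definitions. If $\zeta=b$, the second claim follows from $(2d-1)\theta_d\le\min(D_X,D_Z)/2$. Otherwise $\delta\zeta^2=\eta^2J^{-D_X/2}$, and it follows from $2d\,\theta_d\le D_X/2$.

**Lemma 2 (Moment error).** Let $\mathcal S=\{0,\pm\tau_1,\dots,\pm\tau_d\}$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C$ such that
$$
|\hat\nu(g)-\nu(g)|\le\delta\,\Xi\,\|g\|_{\mathcal S}\qquad\text{for all }g\in\mathcal G .
$$

*Proof.* Write $\mathsf H_i=H+\tilde H_i$ and $\mathsf r_i=r+\tilde r_i$. Let $E_x$, for $x\in\mathcal S$, be the spectral projections of $H$. Expand the products that define $\hat\nu$, and use the formula for divided differences of monomials. This gives
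$$
\hat\nu(g)-\nu(g)=\sum_{j=0}^{m_d}\ \sum_{\lambda\in\mathcal S^{j+1}}g[\lambda]\,N_\lambda ,
$$
where $N_\lambda$ is the centered average, over distinct indices, of
$$
(r+\tilde r_{i_0})^\top E_{\lambda_0}\tilde H_{i_1}E_{\lambda_1}\cdots\tilde H_{i_j}E_{\lambda_j}(r+\tilde r_{i_{j+1}}).
$$
There are at most $C$ variables $N_\lambda$, and they do not depend on $g$. It suffices to show that $(\mathbb EN_\lambda^2)^{1/2}\le C\delta\kappa_\lambda$, and to take $\Xi=\sum_\lambda|N_\lambda|/(\delta\kappa_\lambda)$.

Expand the two outer brackets and split each $\tilde H$ into its two off-diagonal blocks. Then $N_\lambda$ is a sum of at most $C$ averages of multilinear forms $\Phi$, each in some number $l\ge1$ of independent centered noise factors. Terms with different index sets are uncorrelated. Each average therefore has second moment at most $\binom nl^{-1}\mathbb E\Phi^2$.

Since $p\le1+B$ and $|Y|\le1$, the entries of $\psi(Z)\varphi(X)^\top$ have covariance matrix at most $CI$, and so do those of $Y\psi(Z)$. By independence, $\mathbb E\Phi^2\le C\|\Phi\|_F^2$, where $\|\Phi\|_F$ is the Euclidean norm of the coefficient tensor. That tensor is a tensor product of blocks of projections $E_x$ and of blocks of vectors $E_xr$. Its norm is the product of their norms.

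Give weight $J^{D_X/4}$ to each treatment index of a noise factor, and weight $J^{D_Z/4}$ to each instrument index. Every weight is at least $\delta^{-1/2}$.

- A block of $E_x$ joins two indices, and its Frobenius norm is at most $C$ times the product of their weights. For $x\ne0$, this holds because $E_x$ has rank at most $d$. For $x=0$, it holds because $E_0$ is block diagonal, with blocks of dimension at most $CJ^{D_X}$ and $CJ^{D_Z}$.
- A block of $E_xr$ meets one index. By (3), its norm is at most $|x|+Cb$. This is at most $C\sqrt\delta\,(|x|+\zeta)$ times the weight of that index.

Now collect the weights together with the factor $n^{-l/2}$. Each $\tilde H$ contributes $\eta$. Each $\tilde r$ contributes $J^{D_Z/4}/\sqrt n\le\sqrt\delta\,\zeta$. Each outer factor $E_xr$ contributes $C\sqrt\delta\,(|x|+\zeta)$. When $j=0$, at least one outer factor is $\tilde r$. In every case the product is at most $C\delta\kappa_\lambda$. ∎

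An ordinary interpolant of a step function can be very large near nodes that are far from the step. The next lemma avoids this by using multiplicities that double with distance.

**Lemma 3 (Interpolation).** Let $\Lambda=\{0,\pm x_1,\dots,\pm x_{2d}\}$ be a real multiset with maximum $\lambda_*$. Let $0\le t_-<t_+$ be consecutive distinct nodes, let $\gamma=t_+-t_-$, and let $R\ge\gamma$. Fix $t\in(t_-,t_+)$. There is a polynomial $F$ of degree at most $m_d$ that interpolates $\mathbb 1_{(t,\infty)}$ on $\Lambda$, with multiplicities, and satisfies
$$
|F(z)|\le C\,(R/\gamma)^{4d-2}(1+R/\lambda_*)^2\qquad\text{on }\Omega\doteq\{z\in\mathbb C:\operatorname{dist}(z,\Lambda)\le R\}.
$$

*Proof.* Rescale so that $R=1$, and put $q=4d$. Choose a smooth function $\chi$ that equals $\mathbb 1_{(t,\infty)}$ near every node and satisfies $|\chi^{(j)}|\le C\gamma^{-j}$ for $j\le q$. Split the $q+1$ nodes into clusters by cutting at every gap longer than $1$.

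*One cluster.* Here $\Lambda\subset[-q,q]$. Let $F$ be the Hermite interpolant of $\chi$. The divided differences of order at most $q-2$ are bounded by $C\gamma^{-(q-2)}$. Any $q$ of the nodes include two of $-\lambda_*,0,\lambda_*$, so they have diameter at least $\lambda_*$. The recursion for divided differences, applied to the extreme nodes, then bounds those of orders $q-1$ and $q$ by $C\gamma^{-(q-2)}/\lambda_*$ and $C\gamma^{-(q-2)}/\lambda_*^2$. Newton's formula gives the claim.

*Several clusters.* By symmetry, $-\lambda_*$, $0$ and $\lambda_*$ lie in three different clusters. Each cluster therefore has at most $q-1$ nodes.

Fix a cluster and translate it so that it contains $0$. Its convex hull $I$ lies in $[-q,q]$. List the distinct nodes outside it as $y_1,\dots,y_l$, in order of increasing modulus. They are at distance more than $1$ from $I$. Put
$$
\omega(z)=\prod_{i=1}^l(1-z/y_i)^{n_i},\qquad n_i=2^{i-1}q=q+\sum_{k<i}n_k .
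$$
On $I$, each function $y_i/(y_i-x)$ has $j$-th derivative bounded by $j!\,(1+q)$. Hence the derivatives of $1/\omega$ up to order $q$ are bounded by $C$ there. The Hermite interpolant $G$ of $\chi/\omega$ on the cluster has degree at most $q-2$, and Newton's formula gives
$$
|G(z)|\le C\gamma^{-(q-2)}(1+|z|)^q .
$$

We claim that $(1+|z|)^q|\omega(z)|\le C$ on $\Omega$. This is clear within distance $1$ of the cluster. If $|z-y_i|\le1$, then:

- $1+|z|\le3|y_i|$, and $|1-z/y_k|\le3|y_i|$ for $k<i$;
- $|1-z/y_i|\le1/|y_i|$;
- $|1-z/y_k|\le3$ for $k>i$.

The powers of $|y_i|$ cancel by the choice of $n_i$, which proves the claim.

Thus $\omega G$ is bounded by $C\gamma^{-(q-2)}$ on $\Omega$ and has degree at most $2^qq=m_d$. It interpolates $\chi$ on the cluster and vanishes to order at least $q$ at the other nodes. Let $F$ be the sum of these polynomials over all clusters. ∎

*Proof of Theorem 2-i).* Put
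$$
A_J(t)=\sum_{\tau_i>t}w_i/\tau_i^2,\qquad\tilde A(t)=\sum_{\hat\tau_i>t}\hat w_i/\hat\tau_i^2 .
$$

**Step 1: bias.** For $\tau_i>0$, let $(\tilde u_i,\tilde v_i)$ be the corresponding singular pair of $T_J$, so that $w_i=\langle\tilde u_i,r\rangle^2$. By (3),
$$
|w_i/\tau_i^2-\langle\tilde v_i,h_0\rangle^2|\le Cb/\tau_i\qquad\text{whenever }\tau_i>b .
$$
The $i$-th term is present only for $t<\tau_i$. After clipping at $1$, the interval $[0,b]$ contributes at most $b$. Hence $\|\min(1,A_J)-A_{T_J,h_0}\|_1\le Cb$.

Next, $0$ and the singular values of $T$ and $T_J$ bound at most $2d$ gaps. Let $t$ lie in a gap of length $\gamma$. By the Davis–Kahan theorem [20], the spectral projections on $(t,\infty)$ of the self-adjoint dilations of $T$ and $T_J$ differ by at most $\|T-T_J\|_{\rm op}/\gamma$. Thus $|A_{T_J,h_0}(t)-A(t)|\le Cb/\gamma$ on that gap. Altogether,
$$
\|\min(1,A_J)-A\|_1\le Cb. \tag{8}
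$$

**Step 2: reduction to a polynomial.** Let $\Lambda$ be the multiset formed by $0$, the $\pm\tau_i$ and the $\pm\hat\tau_i$. By Lemma 2, the value of (4) at $(\tau,w)$ is at most $\delta\Xi$. The same then holds at the minimizer, so
$$
\Big|\sum_iw_ig(\tau_i)-\sum_i\hat w_ig(\hat\tau_i)\Big|\le2\delta\,\Xi\,\|g\|_\Lambda,\qquad g\in\mathcal G. \tag{9}
$$

Let $t>0$ lie in a gap of $\Lambda$ of length $\gamma\ge b$. Take $F$ from Lemma 3 with $R=\max(\eta,\gamma)$, and set
$$
g(z)=\frac{F(z)+F(-z)}{z^2}.
$$
Since $F(0)=0$, we have $g\in\mathcal G$. At a positive node $x$, $g(x)=\mathbb 1\{x>t\}/x^2$. If some $\tau_i$ or $\hat\tau_i$ is zero, then $0$ has multiplicity at least three, so $g(0)=0$. The left side of (9) is therefore $|A_J(t)-\tilde A(t)|$.

**Step 3: the norm of $g$.** Let $M=\max_\Omega|F|$. On $\Omega$,
$$
|g(z)|\le\frac{8M}{(|z|+R)^2}.
$$
This is immediate for $|z|\ge R$, and follows from the maximum principle for $|z|\le R$.

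The boundary of $\Omega$ has length at most $CR$. For $z$ on this boundary and any node $x$,
$$
|z-x|\ge R,\qquad\frac{|x|+R}{(|z|+R)\,|z-x|}\le\frac2R .
$$
The contour formula now gives, for all nodes $\lambda_0,\dots,\lambda_j$ with $j\geq 1$,
$$
|g[\lambda_0,\dots,\lambda_j]|\le\frac{CM\,R^{-j}}{(|\lambda_0|+R)(|\lambda_j|+R)} .
$$
The pointwise bound on $g$ gives the same inequality for $j=0$.

Put $Q=(\lambda_*+\zeta)/(\lambda_*+R)$. Since $\zeta\le R$, every node satisfies $(|x|+\zeta)/(|x|+R)\le Q$. We also have $\zeta/R\le2Q\eta/R$. If $R=\eta$, this follows from $\zeta/R\le Q$. If $R=\gamma\le\lambda_*$, it follows from $Q\ge1/2$. Consequently,
$$
\|g\|_\Lambda\le C\,\frac\eta R\,MQ^2\le C\,\frac\eta R\Big(\frac R\gamma\Big)^{4d-2}\Big(1+\frac\zeta\gamma\Big)^2,
$$
where the last step uses Lemma 3 and $\lambda_*\ge\gamma$.

**Step 4: summing over gaps.** If $b\le\gamma\le\eta$, then (7) gives $\delta\|g\|_\Lambda\le C(b/\gamma)^{4d-2}\le Cb/\gamma$. If $\gamma>\eta$, it gives $\delta\|g\|_\Lambda\le C\delta\eta/\gamma\le Cb/\gamma$.

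By (9), each gap of length at least $b$ contributes at most $C\Xi b$ to $\|\hat A-\min(1,A_J)\|_1$. Each shorter gap contributes at most $b$. There are at most $2d$ gaps in $(0,\lambda_*)$, and both curves vanish beyond $\lambda_*$. Taking expectations and adding (8) gives a risk of at most $Cb\le C\varepsilon_n$. ∎

*Proof of Corollary 1.* Reject the null hypothesis when $\int_0^t\hat A>5t/8$. Under either hypothesis, an error forces $\|\hat A-A\|_1\ge3t/8$, so Markov's inequality gives the upper bound. For $t\le t_0$, the two mixtures in the proof of Theorem 1 are supported on the two hypotheses by (5), and their total variation distance is at most $0.1$. ∎

### A.3 Proofs of Section 3.3: unrestricted rank

*Proof of Theorem 2-ii).* The lower bound follows from Theorem 1, because $\mathcal P_d\subset\mathcal P_\infty$ and $\Delta_d\to\bar D$. For fixed $d$, the singular values in the hard family tend to zero. They therefore satisfy any given decay condition for large $n$.

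**Step 1: stability.** Let $\|h\|,\|h'\|\le1$, $\|G\|_{\rm op}\le1$ and $\|G-G'\|_{\rm op}\le\epsilon\le1/2$. Then
$$
\|A_{G',h}-A_{G',h'}\|_1\le2\|G'(h-h')\|,\qquad\|A_{G,h}-A_{G',h}\|_1\le C\epsilon\log^2(1/\epsilon). \tag{10}
$$
The first bound is Cauchy–Schwarz in the singular basis of $G'$.

For the second, we use an inequality of Farforovskaya (see [21], which also sharpens it). If $f$ is $1$-Lipschitz, and two self-adjoint operators $H,H'$ of norm at most $2$ differ by at most $\epsilon\le1/2$, then $\|f(H)-f(H')\|_{\rm op}\le C\epsilon\log^2(1/\epsilon)$. Apply this to the dilations of $G$ and $G'$. For even $f$ with $f(0)=0$, we have $\int_0^\infty f'A_{G,h}=\langle h,f(H)h\rangle$, so duality gives (10).

**Step 2: concentration.** Take $J=\lceil n^{1/(2s+\bar D)}\rceil$, so that $\eta=J^{\bar D/2}/\sqrt n\asymp b$. Define
$$
(\mathsf a,\mathsf b)=\begin{cases}\big(\psi(Z),\,(\varphi(X),Y)\big),&D_X\le D_Z,\\ \big(\varphi(X),\,\psi(Z)\big),&D_X>D_Z.\end{cases}
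$$
Then $M\doteq\mathbb E[\mathsf a\mathsf b^\top]$ equals $[\,T_J\mid r\,]$ in the first case and $T_J^\top$ in the second. Let $M+W_1$ and $M+W_2$ be the averages of $\mathsf a\mathsf b^\top$ over the two halves of the sample.

Put $k=J^{\min(D_X,D_Z)}$ and $l=J^{\max(D_X,D_Z)}$. Then $\sqrt{kl}/n=\eta^2$ and $\sqrt{k/n}\le\eta$. Moreover,
$$
\|\mathsf a\|^2\le Cl,\qquad\|\mathsf b\|^2\le Ck,\qquad\mathbb E[\mathsf a\mathsf a^\top]=I,\qquad\mathbb E[\mathsf b\mathsf b^\top\mid\mathsf a]\preceq CI .
$$
For a fixed matrix $G$, the two matrix variances of $G\mathsf a\mathsf b^\top$ are thus at most $Ck\|G\|_{\rm op}^2$ and $C\|G\|_F^2$. The matrix Bernstein inequality [22] gives, with probability at least $1-n^{-4}$,
$$
\|GW_i\|_{\rm op}\le C\log n\,\Big(\frac{\sqrt k\,\|G\|_{\rm op}+\|G\|_F}{\sqrt n}+\frac{\sqrt k\,\sup\|G\mathsf a\|}{n}\Big). \tag{11}
$$
We apply (11) as follows.

- For $G=I$, it gives $\|W_1\|_{\rm op}\le C\sqrt{l/n}\,\log n$.
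- For a projection $G$ of rank at most $Ck$, it gives $\|GW_i\|_{\rm op}\le C\eta\log n$. This covers the projection $\Pi$ on the range of $M$.
- The values of $\mathsf a$ lie in $l\le Cn^2$ subspaces of bounded dimension, one for each cube. The preceding bound for their projections gives $\sup\|W_1^\top\mathsf a\|\le C\sqrt l\,\eta\log n$.
- Conditionally on the first half, take $G=W_1^\top$, which has rank at most $Ck$. This gives $\|W_1^\top W_2\|_{\rm op}\le C\eta^2\log^2n$.

All these bounds hold together with probability at least $1-C/n$.

**Step 3: the estimator.** Let $\hat\Sigma$ be the positive part of the symmetrization of $(M+W_1)^\top(M+W_2)$. Write $\Pi=VV^\top$, where $V$ has as many columns as $M$. Define the square matrix $N=V^\top\big(M+(W_1+W_2)/2\big)$. Expanding and using Step 2 gives
$$
\|\hat\Sigma-N^\top N\|_{\rm op}\le C\eta^2\log^2n .
$$
The matrix square root is $\tfrac12$-Hölder in operator norm, and $(N^\top N)^{1/2}=ON$ for an orthogonal matrix $O$. Hence
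$$
\|\hat\Sigma^{1/2}-OV^\top M\|_{\rm op}\le C\eta\log n .
$$

Let $h$ be the vector of sieve coefficients of $h_0$.

- If $D_X\le D_Z$, define $[\,\hat T\mid\hat r\,]=\hat\Sigma^{1/2}$, and put $(T',h')=(OV^\top T_J,\,h)$.
- If $D_X>D_Z$, let $\hat T=\hat\Sigma^{1/2}$ and let $\hat r$ be the sample mean of $Y\psi(Z)$. Then $\mathbb E\|\hat r-r\|\le C\sqrt{k/n}\le C\eta$. Put $(T',h')=(T_JVO^\top,\,OV^\top h)$.

In both cases $\|h'\|\le1$ and $A_{T',h'}=A_{T_J,h_0}$, because $OV^\top$ is an isometry on the range of $M$. On the event of Step 2, $\|\hat T-T'\|_{\rm op}\le C\eta\log n$. By (3), the expectation of $\|\hat Th'-\hat r\|$ on that event is also at most $C\eta\log n$.

Let $\hat h$ minimize $\|\hat Tx-\hat r\|$ over the unit ball, and report $A_{\hat T,\hat h}$. Then $\|\hat T(\hat h-h')\|\le2\|\hat Th'-\hat r\|$. Use (10) to pass from $(\hat T,\hat h)$ to $(\hat T,h')$, then to $(T',h')$, and finally from $(T_J,h_0)$ to $(T,h_0)$. The loss is at most $1$ off the event of Step 2, so the risk is at most $Cb\log^3n$. ∎

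### A.4 Proofs of Section 4

*Proof of Theorem 3.* Use the family of Appendix A.1 with $d=1$ and $\beta=1/2$. Then
$$
\sigma_1=\sigma\doteq a\alpha_X\alpha_Z/2,\qquad h_0=v_1=f_1^X/\alpha_X,\qquad r_0=\sigma u_1,\qquad A=\mathbb 1_{[0,\sigma)} .
$$
In the orthonormal systems of normalized bumps, $v_1$ has coordinates $\xi_\ell/\sqrt K$ and $u_1$ has coordinates $\xi_\ell/\sqrt L$.

**Part i).** Take $J=\lceil n^{1/(2s+D_Z)}\rceil$ and $a=c_0J^{-s}$. Then $na^2\le c_0^2L$ and $n\sigma^2\asymp c_0^2L$. One observation has $\chi^2$-divergence at most $2a^2$ from the uniform law, so $I(\xi;\text{data})\le2na^2$.

Fix a projection $\Pi$ of rank $k$, and let $\mathsf g$ be a standard Gaussian vector in its range. Then
$$
\mathbb E_\xi\,e^{L\|\Pi u_1\|^2/4}=\mathbb E_{\mathsf g}\mathbb E_\xi\,e^{\sqrt{L/2}\,\langle\mathsf g,u_1\rangle}\le\mathbb E_{\mathsf g}\,e^{\|\mathsf g\|^2/4}=2^{k/2}.
$$
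Let $\hat\Pi$ be the projection on the learned features. The Donsker–Varadhan inequality gives
$$
\mathbb E\|\hat\Pi u_1\|^2\le\frac4L\Big(2na^2+\frac k2\log2\Big)\le8c_0^2+\frac{2k}L .
$$
For either choice of $\hat\mu_i$, it follows that
$$
\mathbb E\sum_i\hat\mu_i^2\le\sigma^2\,\mathbb E\|\hat\Pi u_1\|^2+\frac kn\le\frac{\sigma^2}8,
$$
provided that $c_0$ is small and $k\le cL$. For $t\in[\sigma/2,\sigma)$ we obtain $\mathbb E\hat A_{\rm feat}(t)\le\sigma^2/(8t^2)\le1/2$, while $A(t)=1$. The risk is therefore at least $\sigma/4\asymp n^{-s/(2s+D_Z)}$.

**Part ii).** Take $J=\lceil n^{1/(2s+\bar D)}\rceil$, and choose $a\le c_0J^{-s}$ to give the prescribed $\sigma$. Then $\rho\le4c_0^4$. By Lemma 1-ii), the Bayes risk for $h_0$ is
$$
\frac1K\sum_{\ell\in\mathsf X_1}\Big(1-\mathbb E\big(\mathbb E[\xi_\ell\mid\text{data}]\big)^2\Big)\ge1-4\rho ,
$$
which is at least $0.9$ for small $c_0$.

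**Part iii).** Keep these values of $J$ and $a$, set $h_0=0$, and compare $\beta=0$ with $\beta=1/2$. The top singular values are $0$ and $\sigma$. Lemma 1-iii) gives $\mathrm{TV}\le2\sqrt\rho\le0.1$ for small $c_0$. ∎
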